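# Sharp Bounds on the Cost of Conjugacy in a Three–Term Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NPRP method of Dong, Liu, He, Babaie-Kafaki and Ghanbari enforces the Dai–Liao conjugacy condition with a parameter $t$, and restarts according to an angle test with a threshold $\eta$. We determine what these two devices cost under the strong Wolfe line search, for functions with a Lipschitz gradient and a bounded level set. The gradient norm falls below $\varepsilon$ within $O(\eta^{-1/2}\varepsilon^{-3}+t\varepsilon^{-4})$ iterations. This order is attained in 13 variables when $\eta\le 0.1$ and $\eta^{-1/2}+t/\varepsilon$ is large. For nonincreasing $\eta_k\le0.1$ and nondecreasing $t_k$, global convergence holds for all such functions if and only if $\sum\min\{\sqrt{\eta_k},1/t_k\}=\infty$. With $\eta=0$, the method can fail in two variables.

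**Keywords:** unconstrained optimization, conjugate gradient method, conjugacy condition, restart, worst–case complexity.

**AMS Subject Classification:** 65K05; 90C26; 90C60.

## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ has a Lipschitz continuous gradient $g$. Throughout, $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. A conjugate gradient (CG) method starts with $d_1=-g_1$ and sets $x_{k+1}=x_k+s_k$, $s_k=\alpha_kd_k$. We require the steplength $\alpha_k>0$ to satisfy the strong Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\rho\,g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\qquad 0<\rho<\sigma<1. \tag{1.1}$$

Two properties guide the design of many CG directions. One is the descent identity
$$g_k^Td_k=-\|g_k\|^2, \tag{1.2}$$
which holds for the variants of the Polak–Ribière–Polyak (PRP) method due to Zhang, Zhou and Li [14] and to Cheng [4]. The other is the conjugacy condition of Dai and Liao [5],
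$$d_{k+1}^Ty_k=-t\,g_{k+1}^Ts_k,\qquad t\ge0. \tag{1.3}$$

Dong *et al.* [8] obtained both by hybridizing the directions of [14] and [4]. Their NPRP method restarts unless the cosine of the angle between $g_{k+1}$ and $y_k$ lies in $(0,1-\eta)$. They proved that $\liminf\|g_k\|=0$ for all fixed $\eta\in(0,1)$ and $t\ge0$, and they computed with $\eta=10^{-5}$ and $t=0.8$. Their theorem gives no rate, and leaves open whether the threshold $\eta$ is needed.

On nonconvex functions, steepest descent needs $O(\varepsilon^{-2})$ iterations to reach $\|g_k\|<\varepsilon$, and this exponent is sharp [2]. Iteration bounds are also known for CG methods whose restarts or safeguards are designed for that purpose [3, 11]. The NPRP test is of a different kind, since it does not bound $\|d_k\|/\|g_k\|$. The analysis in [8] follows the argument by contradiction of Gilbert and Nocedal [10]. The rates of Das Gupta *et al.* [6] concern strongly convex functions and exact searches.

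On the negative side, Powell [12] showed that the untruncated PRP method can cycle. Recently, Diao [7] gave planar counterexamples for a class of conjugacy–based methods under arbitrary strong Wolfe constants, with $f$ bounded below. The examples below keep both of the hypotheses that exclude cycling in [10]: every PRP parameter is positive and the level set is bounded. What defeats the argument of [10] is the term that enforces (1.3) after an inexact step.

In this paper, we show that the worst–case number of NPRP iterations has the order
$$\frac{L^2B\Delta}{\varepsilon^3}\left(\frac1{\sqrt\eta}+\frac{tB}{\varepsilon}\right). \tag{1.4}$$
Here $L$ is the Lipschitz constant, $B$ bounds the level set, and $\Delta$ bounds $f(x_1)-\min f$. The upper bound (Theorem 2) holds in every dimension. The lower bound (Theorem 6) holds for $n\ge13$, $\eta\le0.1$ and $\Delta\le2LB^2$, once $L\Delta/\varepsilon^2$ and the bracket in (1.4) exceed a constant. We also determine how fast $\eta$ may decrease and $t$ may increase along the iterations (Theorem 7), and give a planar counterexample for $\eta=0$ (Theorem 4).

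## 2 Motivation and Properties

In this section, we recall the method and put it in a form that isolates the effect of (1.3). We let the parameters vary, and denote by $\eta_k,t_k$ the values used to compute $d_{k+1}$. Set
$$\zeta_k=\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|\|y_k\|},\quad b_k=\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2},\quad h_k=y_k-b_kg_{k+1},\quad r_k=\frac{g_{k+1}^Td_k}{\|g_k\|^2}.$$
The direction of [8] is
$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{\|g_k\|^2}d_k-r_ky_k+\xi_kr_kh_k,\qquad \xi_k=\frac{\|y_k\|^2+t_ks_k^Tg_k-g_{k+1}^Ty_k}{\|h_k\|^2}. \tag{2.1}$$

**Algorithm 2.1** (NPRP method)

*Step 0.* Take a nonincreasing sequence $\eta_k\in[0,1)$, a nondecreasing sequence $t_k\ge0$ and a point $x_1$. Set $d_1=-g_1$ and $k=1$.

*Step 1.* Find $\alpha_k$ satisfying (1.1) and compute $x_{k+1}$.

*Step 2.* If $0<\zeta_k<1-\eta_k$, compute $d_{k+1}$ by (2.1). Otherwise restart with $d_{k+1}=-g_{k+1}$. Increase $k$ and go to Step 1.

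The algorithm stops if a gradient vanishes. Constant parameters with $\eta>0$ give the method of [8].

There is a good reason to want $\eta$ small. On a quadratic with exact searches, $\zeta_k^2=\|g_{k+1}\|^2/(\|g_k\|^2+\|g_{k+1}\|^2)$. The test therefore discards the linear CG direction whenever the gradient norm jumps by a factor of about $(2\eta)^{-1/2}$ or more.

We work with the quantities
$$v_k=\frac{d_k}{\|g_k\|^2},\qquad a_k=\frac1{\|v_k\|},\qquad u_k=a_kv_k,\qquad \ell_k=\|s_k\|,\qquad D_k=a_k\ell_k .$$
By (1.2), $g_k^Tv_k=-1$ and $g_k^Ts_k=-D_k$. The conditions (1.1) become $f(x_k)-f(x_{k+1})\ge\rho D_k$ and $|r_k|\le\sigma$.

When a single step is discussed, we drop the index $k$ and use a prime for $k+1$. Substituting $y=bg'+h$ in (2.1) gives
$$v'=bv-(1+rb)\frac{g'}{\|g'\|^2}+r\left(b(b-1)-\frac{tD}{\|g'\|^2}\right)\frac{h}{\|h\|^2}. \tag{2.2}$$
Since $h^Tg'=0$ and $v^Ty=1+r$, it follows that
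$$v'-bv\in\operatorname{span}\{g,g'\},\qquad g'^Tv'=-1,\qquad g^Tv'=\tau-1,\qquad\text{where }\ \tau=\frac{trD}{\|g'\|^2}. \tag{2.3}$$

We shall use the elementary inequality
$$\left\|\frac p{\|p\|}-\frac{\tilde p}{\|\tilde p\|}\right\|\le\frac{2\|p-\tilde p\|}{\max\{\|p\|,\|\tilde p\|\}}. \tag{2.4}$$
Call a step *exact* if $r=0$. For an exact step without restart and with $\|g'\|\ge1$, we have
$$v'=bv-\frac{g'}{\|g'\|^2},\qquad \|v'\|^2=b^2\|v\|^2+\frac1{\|g'\|^2},\qquad \|u'-u\|\le2a'. \tag{2.5}$$

*Remark 1.* Replace $f(x)$ by $f(\kappa x)/(\kappa\varepsilon)$ and $t_k$ by $\kappa t_k/\varepsilon$, where $\kappa>0$. This maps runs of the algorithm to runs, and the tolerance $\varepsilon$ to $1$. The numbers $LB/\varepsilon$, $L\Delta/\varepsilon^2$ and $t_kB/\varepsilon$ do not change. Hence we may take $\varepsilon=1$ and give $L$ any convenient value.

## 3 Convergence Analysis

In this section, we prove the upper bound under the hypotheses of [8].

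**Assumption 3.1**

– The level set $\Omega=\{x: f(x)\le f(x_1)\}$ lies in the ball $\|x\|\le B$, and $f(x_1)-\min f\le\Delta$.

– In a neighborhood of $\Omega$, $f$ is differentiable and $g$ is Lipschitz continuous with constant $L$.

Define
$$\delta_k=\left(\eta_k^{-1/2}+t_kB/\varepsilon\right)^{-1},$$
with $\delta_k=0$ if $\eta_k=0$. This sequence is nonincreasing, and $\delta_k\le\sqrt{\eta_k}\le1$. In this section, $C$ stands for constants that depend only on $\rho$ and $\sigma$. We first estimate a single step.

**Theorem 1.** *Suppose that Assumption 3.1 holds and $L=\varepsilon=1$. Every step of Algorithm 2.1 satisfies*
$$(1-\sigma)a\le\|y\|\le\ell\le2B. \tag{3.1}$$
*If $\eta>0$ and $\|g\|,\|g'\|\ge1$, then also*
$$a/a'\le C(\ell+tD)\quad\text{if }\ell\le2\text{ or }a\le\delta, \tag{3.2}$$
$$\delta/a'\le C(1+\ell+tD)\quad\text{if }a>\delta, \tag{3.3}$$
$$\|u'-u\|\le C\min\{1,(a+a')/\delta\}. \tag{3.4}$$

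*Proof.* The bounds (3.1) follow from $v^Ty=1+r$ and Assumption 3.1. After a restart we have $a'=\|g'\|\ge1$, and (3.2)–(3.4) are immediate.

Otherwise $0<b\le\|y\|\le\ell$, and
$$\|h\|=\sqrt{1-\zeta^2}\,\|y\|\ge\sqrt\eta\,b. \tag{3.5}$$
By (2.2), the vector $R=v'-bv$ satisfies
$$\|R\|\le1+b+\frac{b|b-1|}{\|h\|}+\frac{tD}{\|h\|}. \tag{3.6}$$
If $b\le2$, then $v^Th=1+r(1-b)\ge1-\sigma$. If $b>2$ and $a\le\delta$, then (3.5) gives $\|h\|\ge ab$. Therefore
$$\|h\|\ge(1-\sigma)\,a\max\{1,|b-1|\}\qquad\text{if }b\le2\text{ or }a\le\delta. \tag{3.7}$$

Under the hypothesis of (3.2), we obtain from (3.6) and (3.7) that
$$a/a'\le b+a\|R\|\le Cb+a(1+b)+CtD.$$
Here $a(1+b)\le C\ell$, because $b\le2$ or $a\le1$. This proves (3.2).

Next, (3.5) gives $b|b-1|/\|h\|\le(1+b)/\delta$. The last term of (3.6) is at most $Ct\ell\le C/\delta$ when (3.7) applies. By (3.5), it is at most $tD/\delta$ when $b>2$. These bounds yield (3.3). They also show that $\|R\|\le C(1+b)/\delta$ when $a\le\delta$. In that case, (2.4) gives
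$$\|u'-u\|\le\frac{2\|R\|}{\max\{1/a',\,b/a\}}\le C\,\frac{a'+a}{\delta}.$$
Together with $\|u'-u\|\le2$, this proves (3.4). □

Gilbert and Nocedal [10] observed that slowly turning directions cannot take many long steps in a bounded set. The next proof makes their idea quantitative.

**Theorem 2.** *Suppose that Assumption 3.1 holds, and that Algorithm 2.1 gives $\|g_k\|\ge\varepsilon$ for $k=1,\dots,N$. Then*
$$\sum_{k=1}^N\delta_k\le C\,\frac{L^2B\Delta}{\varepsilon^3}.$$
*In particular, for constant $\eta>0$ and $t$, the number $N$ is at most $C$ times (1.4).*

*Proof.* We may assume that $L=\varepsilon=1$ and $\delta_N>0$. We have $\sum_{k\le N}D_k\le\Delta/\rho$, and (3.1) gives $a_k^2\le CD_k$. Since $a_1=\|g_1\|\ge1$, it follows that
$$\Delta\ge1/C,\qquad B\ge1/C,\qquad \bar a:=\max_{k\le N}a_k\le C\Delta,\qquad t_k\delta_k\le1/B\le C.$$
Set $m_k=\min\{a_k,\delta_k\}$. We argue in three steps.

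*Step 1: The sum of the $m_k$.* Let $\Psi_k(a)=\delta_k\log(1+a/\delta_k)$. We claim that
$$\tfrac12m_k\le\Psi_k(a_{k+1})-\Psi_k(a_k)+CD_k,\qquad k<N. \tag{3.8}$$
By (3.2), there is a constant $c_0\in(0,1)$ such that $\ell\le c_0$ and $tD\le c_0$ together imply $a'\ge4a$. There are three cases.

- If $\ell\le c_0$ and $tD\le c_0$, then (3.8) follows from $\log\frac{1+4x}{1+x}\ge\frac{3x}{1+4x}\ge\frac12\min\{1,x\}$ with $x=a/\delta$.
- If $\ell>c_0$, then $m_k$ and $\Psi_k(a)$ are both at most $a\le D/c_0$.
- If $\ell\le c_0<tD$, then $m_k\le\delta tD/c_0\le CD$. Moreover, (3.2) gives $\Psi_k(a)-\Psi_k(a')\le\delta a/a'\le C\delta tD\le CD$.

This proves the claim. The functions $\Psi_k-\Psi_{k+1}$ are nondecreasing, so
$$\sum_{k<N}\bigl(\Psi_k(a_{k+1})-\Psi_k(a_k)\bigr)\le\sum_{k<N}(\Psi_k-\Psi_{k+1})(\bar a)+\Psi_N(\bar a)\le\bar a.$$
Consequently, $\sum_{k\le N}m_k\le C\Delta$.

*Step 2: The length of the path.* By (3.4), $\delta_{k+1}\|u_{k+1}-u_k\|\le C(m_k+m_{k+1})$. Summation by parts gives
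$$\sum_{k\le N}\delta_k\ell_k=\sum_{k\le N}\delta_ku_k^T(x_{k+1}-x_k)\le B\Bigl(2\delta_1+\sum_{k<N}\delta_{k+1}\|u_{k+1}-u_k\|\Bigr)\le CB\Delta.$$

*Step 3: The number of steps.* Let $w_k=m_k/\delta_k\in(0,1]$, so that $w_1=1$. Since $w_k/w_{k+1}\le w_k+m_k/a_{k+1}$, the bounds (3.2) and (3.3) give
$$\delta_kw_k/w_{k+1}\le C(m_k+\delta_k\ell_k+D_k).$$
Applying $1\le x-\log x$ to $x=w_k/w_{k+1}$ and using Steps 1 and 2, we get
$$\sum_{k<N}\delta_k\le CB\Delta+\sum_{k<N}\delta_k(\log w_{k+1}-\log w_k).$$
Summation by parts shows that the last sum is nonpositive, because $\delta_k$ is nonincreasing, $\log w_k\le0$ and $\log w_1=0$. Finally, $\delta_N\le1\le CB\Delta$. □

*Remark 2.* The last term of (2.2) is absent when the searches are exact, and also for Cheng's direction $\xi_k=1$. The same proofs then work with $\delta_k=1$ and $t=0$. Thus the bracket in (1.4) comes entirely from the term that enforces conjugacy.

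## 4 Worst–Case Examples

In this section, we show that Theorem 2 is sharp. As in [12, 2], we choose the iterates and gradients first, and then interpolate. We use the following theorem, in which conv denotes the convex envelope.

**Theorem 3.** [1] *Let $\Lambda>0$, and suppose that the data $(x_k,g_k,f_k)$ satisfy, for all $j,k$,*
$$f_j\le f_k+\tfrac12(g_j+g_k)^T(x_j-x_k)+\tfrac\Lambda4\|x_j-x_k\|^2-\tfrac1{4\Lambda}\|g_j-g_k\|^2 .$$
*Put $H(x)=\inf_k\{f_k+g_k^T(x-x_k)+\frac\Lambda2\|x-x_k\|^2\}$. Then $F=\operatorname{conv}(H+\frac\Lambda2\|\cdot\|^2)-\frac\Lambda2\|\cdot\|^2$ has a $\Lambda$–Lipschitz gradient, $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$.*

In our examples we prescribe gradients with $|r_k|\le\sigma$ and lengths $\ell_k>0$. The directions are those of Algorithm 2.1, and we put $x_{k+1}=x_k+\ell_ku_k$ and $f_{k+1}=f_k-D_k$. Then (1.1) holds for every interpolating function.

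Suppose that $\|x_k\|\le R_0$ and $\Sigma=\sum D_k<\infty$. Suppose also that, for some $M\ge1$ and all $j,k$,
$$\|g_k\|\le M,\qquad\|g_j-g_k\|\le M\|x_j-x_k\|,\qquad|f_j-f_k-g_k^T(x_j-x_k)|\le M\|x_j-x_k\|^2. \tag{4.1}$$
Then Theorem 3 applies with $\Lambda=5M$. Its formula shows that $F\ge\inf H\ge\inf f_k-M$ (compare [9]). Hence $f=F+M\max\{0,\|x\|-R_0\}^2$ interpolates the data, has a globally Lipschitz gradient, and satisfies Assumption 3.1 with
$$L=7M,\qquad\Delta=\Sigma+M,\qquad B=R_0+\sqrt{1+\Sigma}. \tag{4.2}$$

The first example shows that the threshold cannot be removed.

**Theorem 4.** *Let $\eta_k=0$, $t_k=t\ge0$ and $0<\rho<\sigma<1$. There exist a function on $\mathbb R^2$ satisfying Assumption 3.1 and an infinite run of Algorithm 2.1 with $\inf\|g_k\|>0$. The same run is possible for every method that starts with $d_1=-g_1$ and makes $d_{k+1}$ satisfy (1.2) and (1.3) whenever $0<\zeta_k<1$.*

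*Proof.* Let $\lambda=\sigma/2$ and $\theta=1/(1+\lambda/2)$, and let $e_1,e_2$ be the coordinate vectors. Take $g_1=-a_1e_1$ with $a_1>0$ small, and $g_2=e_2$. The first step is exact and gives $v_2=e_1/a_1-e_2$.

For $k\ge2$, let $\omega_k$ be the unit vector orthogonal to $g_k$ with $V_k=\omega_k^Tv_k>0$. Set
$$g_{k+1}=-\gamma_kg_k+\frac{r_k-\gamma_k}{V_k}\,\omega_k,\qquad(\gamma_k,r_k)=\begin{cases}(\lambda,\sigma),&k\text{ even},\\(1/\lambda,0),&k\text{ odd}.\end{cases}$$
Then $g_{k+1}^Tv_k=r_k$, in agreement with our notation. Consecutive gradients are linearly independent and have a nonpositive inner product, so $0<\zeta_k<1$. In the plane, (1.2) and (1.3) then determine $d_{k+1}$, which gives the last assertion of the theorem.

Choose the lengths so that the first coordinate of $x_k$ is $p_k+\theta^{k/2}/4$, where $p_k=-2,-1,2,1$ for $k\equiv1,2,3,0\pmod 4$. By (2.3),
$$v_{k+1}=\frac{1+\gamma_k-\gamma_k\tau_k}{\gamma_k-r_k}\,V_k\,\omega_k+(\tau_k-1)\frac{g_k}{\|g_k\|^2}.$$
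Suppose that $a_k$ is small, $\ell_k\le4$, and $\|g_k\|,\|g_{k+1}\|\in[\lambda/2,2]$. Then $\tau_k=O(a_k)$ and $a_kV_k=1-O(a_k^2)$. The first fraction above equals $1+\lambda$ for odd $k$, and is less than $-2$ for even $k$. Hence
$$a_{k+1}\le\theta a_k,\qquad u_{k+1}=(-1)^{k+1}u_k+O(a_k),\qquad g_{k+1}=-\gamma_kg_k+O(a_k).$$
The errors are summable and $\gamma_k\gamma_{k+1}=1$. By induction, for small $a_1$ and all $k\ge2$:

- $g_k$ is within $O(a_1)$ of $e_2$ for even $k$, and of $-\lambda e_2$ for odd $k$;
- $u_k$ is within $O(a_1)$ of $e_1$ for $k\equiv1,2\pmod4$, and of $-e_1$ otherwise.

In particular, the prescribed lengths lie in $(0,4]$ and the construction continues forever.

The lines $\mathbb Ru_k$ converge at the rate $O(\theta^k)$. Let $\mathbf n$ be a unit normal of their limit. Then $\mathbf n^T(x_j-x_k)=O(\theta^k)$ for $j>k$, so the iterates are bounded. The even and the odd gradients converge at the same rate to multiples of $\mathbf n$.

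Let $j>k$ with $j\equiv k\pmod4$. The quantities $f_j-f_k$, $g_j-g_k$, $g_k^T(x_j-x_k)$ and $g_j^T(x_j-x_k)$ are all $O(\theta^k)$, while $\|x_j-x_k\|\ge(1-\theta^2)\theta^{k/2}/4$. All other pairs of iterates are at least $1/2$ apart. Thus (4.1) holds. □

For positive thresholds, we make the iterates travel repeatedly around a large triangle. Each side takes $E$ iterations but lowers $f$ by only $O(\vartheta_i)$. The last term of (2.2) turns the corners.

**Theorem 5.** *Let $K=72/\sigma$. There exist $E_0,P_0$, depending only on $\sigma$, with the following property. Let $E\ge E_0$ be an odd integer, $P\ge P_0$ an integer, and $\eta_1\le0.1$. Suppose that $\vartheta_0=2/\sqrt P$ and, for all $i\ge0$,*
$$\vartheta_i/2\le\vartheta_{i+1}\le\vartheta_i,\qquad \vartheta_{i+1}\bigl(\eta_k^{-1/2}+t_kE\bigr)\ge2K\quad\text{for }k>P+iE. \tag{4.3}$$
*Let $1\le I\le\infty$ satisfy $S=\sum_{i\le I}\vartheta_i<E^2$. Then, for every $n\ge13$, there exist a function on $\mathbb R^n$ and a run of Algorithm 2.1 with $\|g_k\|\ge1$ for all $k\le P+IE$. The function has a globally Lipschitz gradient and satisfies Assumption 3.1 with $L=A$, $B=AE$ and $\Delta=A(1+S)$, where $A\ge1$ depends only on $\sigma$ and $P$.*

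*Proof.* Let $\lambda=\sigma/2$. We fix, in this order, a small $\nu>0$, a large integer $q$, and large $E_0,P_0$. The constants $C_\sigma$ depend on $\sigma$ but not on these choices. The positive constants $c$, and those in $O(\cdot)$, may also depend on $\nu$ and $q$, but not on $E$, $P$ or $i$. Taking $P_0$ large makes every $\vartheta_i$ as small as needed. The proof has six steps.

*Step 1: The route.* All the data lie in an orthogonal sum
$$\mathbb R^{13}=\mathcal G\oplus Y\oplus Z_0\oplus Z_1\oplus Z_2$$
of spaces of dimensions $2,2,3,3,3$. Let $Q_0,Q_1,Q_2\in Y$ form an equilateral triangle of side $E$, centered at the origin. Subscripts of $Q$ and $Z$ are read modulo 3.

To keep different laps apart we use a Cantor set, an idea that goes back to Whitney [13]. For $s\in[0,1)$, regard the $l$-th octal digit of $s$ as a vector $\beta_l\in\{0,1\}^3$, and put $\psi(s)=\sum_{l\ge1}8^{-l/2}\beta_l$. Then $\|\psi\|\le1$. If $s$ and $\tilde s$ first differ in digit $l$, then $|s-\tilde s|\le8^{1-l}$ and $\|\psi(s)-\psi(\tilde s)\|\ge0.45\cdot8^{-l/2}$. Hence
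$$\|\psi(s)-\psi(\tilde s)\|^2\ge|s-\tilde s|/40. \tag{4.4}$$
Define
$$S_i=\sum_{l<i}\vartheta_l,\qquad z_i=\frac E{100}\,\psi\!\left(\frac{S_i}{E^2}\right)\in Z_i,\qquad c_i=Q_i+z_i,\qquad\bar u_i=\frac{c_{i+1}-c_i}{\|c_{i+1}-c_i\|}.$$
Then $\bar u_i\perp\mathcal G$ and $\bar u_i^T\bar u_{i+1}\in[-0.51,-0.49]$.

*Leg* $i$ consists of $E$ steps and leads from near $c_i$ to near $c_{i+1}$. We write $(i,j)$ for the index $P+1+iE+j$, so that $(i,E)=(i+1,0)$. We shall obtain
$$x_{i,j}=X_{i,j}+O(\vartheta_i),\qquad g_{i,j}=G_j+O(\vartheta_i),\qquad\text{where }X_{i,j}=c_i+\frac{\pi_j}E(c_{i+1}-c_i). \tag{4.5}$$

The nominal data $\pi_j$ and $G_j$ are as follows. Choose $G,G^+,G^-\in\mathcal G$ of norm $2$, with $G^TG^+=-2$ and $G^TG^-=4/3$. We always take $\pi_0=0$, $\pi_E=E$ and $G_0=G_E=G$. Leg $i$ has *type $t$* if $t_kE\vartheta_{i+1}\ge K$ at its last step, and *type $\eta$* otherwise.

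- *Type $t$.* For $0<j<E$, let $\pi_j=j/2-1/4$. Let $G_j=G$ for even $j$ and $G_j=G^+$ for odd $j$. Put $J=E-2$.
- *Type $\eta$.* Let $\pi_j=j$, and choose an even $J$ with $q\le E-2-2J\le q+3$. For $j\le E-2$, let $G_j=G$ for even $j$, $G_j=G^+$ for odd $j<J$, and $G_j=G^-$ for odd $j>J$. Let $G_{E-1}=-G/\lambda$.

By (4.3) and the monotonicity of $t_k$, we have $\eta_k\le(\vartheta_{i+1}/K)^2$ throughout a leg of type $\eta$.

A change of gradient between $G$ and $G^+$ has $b=3/2$ and $\zeta=\sqrt3/2<0.9$. A change between $G$ and $G^-$ has $b=2/3$ and $\zeta=1/\sqrt3$. The change from $G^-$ to $-G/\lambda$ has $b=1+\lambda/3$ and a value $\zeta<1$ that depends only on $\sigma$. Thus none of these changes causes a restart, even if the gradients are perturbed by $C_\sigma\nu$.

For $j\le E-2$, the product of the first $j$ nominal values of $b$ is
$$\Pi_j=(3/2)^{\min\{j,\,2J-j\}},\qquad\text{and}\qquad\sum_j1/\Pi_j=O(1).$$

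*Step 2: The exact steps of a leg.* For $j\le E-3$, let $g_{i,j+1}$ be the orthogonal projection of $G_{j+1}$ onto $u_{i,j}^\perp$. For $j\le E-1$, let
$$\ell_{i,j}=(\pi_{j+1}-\pi_j)\|c_{i+1}-x_{i,0}\|/E.$$
Our induction hypothesis is that leg $i$ has been built up to $j=E-2$ without restarts, that $g_{i,j}=G_j+O(\vartheta_i)$ for these $j$, and that
$$x_{i,0}=c_i+O(\vartheta_i),\qquad u_{i,J}=\frac{c_{i+1}-x_{i,0}}{\|c_{i+1}-x_{i,0}\|},\qquad\frac12\le\frac{\vartheta_i\|v_{i,j}\|}{\Pi_j}\le2. \tag{4.6}$$
Summing (2.5) shows that $\|u_{i,j}-u_{i,J}\|=O(\vartheta_i/\Pi_j)$.

Let $w$ range over the ball $\|w-\bar u_{i+1}\|\le\nu$, and put $\omega=w/\|w\|$. Let $g_{i,E-1}$ be the projection of $G_{E-1}$ onto $\{u_{i,E-2},\omega\}^\perp$. It lies within $C_\sigma\nu$ of $G_{E-1}$. This step is also exact, it has $1\le b\le2$, and
$$\|v_{i,E-2}\|\le\|v_{i,E-1}\|\le3\|v_{i,E-2}\|.$$

All steps have length at most $2$, except the last step of a leg of type $t$. That step has length in $[E/3,2E]$, but $a_{i,E-1}\le2\vartheta_i(2/3)^{E-2}$. Therefore, for both types,
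$$\sum_{j<E}D_{i,j}=O(\vartheta_i),\qquad\sum_{j<E}\ell_{i,j}\|u_{i,j}-u_{i,J}\|=O(\vartheta_i). \tag{4.7}$$
This proves the first part of (4.5). It also gives $x_{i+1,0}=c_{i+1}+O(\vartheta_{i+1})$. The constant here does not depend on the error in $x_{i,0}$, since $u_{i,J}$ points from $x_{i,0}$ to $c_{i+1}$. So the errors do not accumulate.

*Step 3: The corner.* Consider the last step of leg $i$, and write $\vartheta=\vartheta_{i+1}$. Recall that $\omega\perp g$. We choose $g'$, continuously in $w$, so that $|r|\le\sigma$, there is no restart, $\tau=O(1)$, and
$$\|g'-G\|\le C_\sigma\nu,\qquad\|\vartheta v'-\omega\|\le\nu/8. \tag{4.8}$$
We shall have $\operatorname{span}\{g,g'\}=\operatorname{span}\{g,\omega\}$, so that (2.3) gives
$$\|\vartheta v'-\omega\|\le|\vartheta\omega^Tv'-1|+\vartheta|\tau-1|+\vartheta b\|v\|. \tag{4.9}$$

For *type $\eta$*, take
$$g'=-\lambda g-(1+\lambda)\vartheta\omega.$$
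By Step 2, $\vartheta\|v\|\le6(2/3)^q$. Hence $r=\lambda-(1+\lambda)\vartheta\omega^Tv$ satisfies $|r|\le\sigma$. Also $1<b\le1+1/\lambda$, and
$$\sqrt{1-\zeta^2}=\frac{(1+\lambda)\vartheta\|g\|}{\|g'\|\|y\|}\ge\frac\vartheta4 .$$
Thus $1-\zeta\ge\vartheta^2/32>\eta$, and there is no restart. Next, $\tau=O(t\vartheta)=O(1/E)$, and (2.3) gives $\vartheta\omega^Tv'=1-\lambda\tau/(1+\lambda)$. Now (4.8) follows from (4.9) when $q$, $E_0$ and $P_0$ are large.

For *type $t$*, we have $u^T\omega\le-1/3$, $\|g\|\le2$ and $a\le\vartheta$. Take
$$g'=g-\mu\omega,\qquad\mu=\frac{(1+r)a}{|u^T\omega|},\qquad\text{with }r\text{ defined by}\quad\frac r{1+r}=\frac{\|g\|^2}{\vartheta t\ell\,|u^T\omega|}.$$
The last fraction is at most $36/K=\sigma/2$. Hence $0<r\le\sigma$, and $g'^Tv=r$ as required. We have $\mu\le6a$, $\zeta=\mu/\|g'\|$ and $b=\zeta^2$. So there is no restart, and $b\|v\|=O(\vartheta)$. By (2.3),
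$$\omega^Tv'=\frac\tau\mu=\frac{\|g\|^2}{\vartheta\|g'\|^2}.$$
Thus $0<\tau\le6$, and the right side of (4.9) is $O(\vartheta)$. This proves (4.8).

*Step 4: Aiming the next leg.* In this step, subscripts $j$ and $J$ refer to leg $i+1$. Start from (4.8) and take the first $J$ exact steps. As long as $\|u_j-\bar u_{i+1}\|\le3\nu$, we have $b_j\ge4/3$. By (2.5) and induction, this holds for all these steps, and
$$a_j\le2\vartheta(3/4)^j,\qquad\|u_j-\omega\|\le\nu/4+12\vartheta,\qquad j\le J.$$

Let $\hat u=(c_{i+2}-x_{i+1,0})/\|c_{i+2}-x_{i+1,0}\|$, so that $\hat u=\bar u_{i+1}+O(\vartheta/E)$. The continuous map $w\mapsto\omega+\hat u-u_J$ sends the ball of Step 2 into itself. Choose $w$ to be a fixed point, which exists by Brouwer's theorem. Then
$$(\|w\|-1)\omega=\hat u-u_J.$$
The right side is orthogonal to $\hat u+u_J$, whereas $\omega$ is not. Hence $u_J=\hat u$, which is the second part of (4.6).

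Continue the leg up to $j=E-2$, and put $\epsilon_j=a_j+\|u_j-\bar u_{i+1}\|$. For $j\le J$, we have $\epsilon_j=O(\vartheta(3/4)^j+\vartheta/E)$.

Suppose that $j\le E-3$ and $\sum_{l\le j}\epsilon_l\le\nu$. For $l\le j$ we have $\|g_{l+1}-G_{l+1}\|\le2\epsilon_l$. With $\epsilon_{-1}=\nu$, (2.5) then gives
$$\left|\log\frac{\|v_{l+1}\|}{\|v_l\|}-\log\frac{\Pi_{l+1}}{\Pi_l}\right|\le C_\sigma(\epsilon_{l-1}+\epsilon_l).$$
For small $\nu$, summation proves the last part of (4.6) up to the index $j+1$. In turn, that bound and (2.5) give $\epsilon_l=O(\vartheta/\Pi_l+\vartheta/E)$ for $J\le l\le j+1$. Thus $\sum_{l\le j+1}\epsilon_l=O(\vartheta)\le\nu$. By induction, (4.6) holds for leg $i+1$, and $g_j=G_j+O(\vartheta)$ for $1\le j\le E-2$.

It remains to estimate the gradients $g$ and $g'$ of Step 3. The difference between $g$ and its nominal value lies in $\operatorname{span}\{u_{i,E-2},\omega\}$. Its inner products with $u_{i,E-2}$ and $u'$ are $O(\vartheta)$. Indeed, both vectors are within $O(\vartheta)$ of $\mathcal G^\perp$, while $g^Tu_{i,E-2}=0$ and $g^Tu'=(\tau-1)a'$. The matrix $[u_{i,E-2},u']^T[u_{i,E-2},\omega]$ has determinant at least $1/2$. So the difference is $O(\vartheta)$, and then $g'=G+O(\vartheta)$. This completes the induction step and the proof of (4.5).

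*Step 5: The start.* For leg $0$, replace Step 3 as follows. Put $x_{0,0}=c_0$. Let $g'$ be the projection of $G$ onto $\omega^\perp$, rescaled to norm $2$, and let $v'=\omega/\vartheta_0-g'/4$. Then (4.8) holds, and Step 4 fixes $\omega$. Since $\omega=\bar u_0+O(\vartheta_0)$, we have $g'=G+O(\vartheta_0)$.

To reach this state from $d_1=-g_1$, take $P$ exact steps with $\|g_k\|=2$, $g_{k+1}\perp\{g_k,v_k\}$ and $\ell_k=4^k$. They have $b_k=1$, $\zeta_k=1/\sqrt2$ and $\|v_k\|^2=k/4$. A rigid motion takes $(x_{P+1},g_{P+1},u_P)$ to $(c_0,g',\omega)$, and then $v_{P+1}=v'$.

The points $x_1,\dots,x_P$ are at least $2$ apart and lie within $4^P/3$ of $c_0-4^P\omega$. Projection onto $Q_1-Q_0$ shows that they are at distance at least $1$ from all later iterates.

*Step 6: Interpolation.* If $I$ is finite, keep the data up to $x_{I,0}$. Consider two iterates $x,\tilde x$ with different indices, in legs $i\le\tilde\imath$. Let $X,\tilde X$ be their nominal points, and put $T=\sum_{l=i}^{\tilde\imath}\vartheta_l$. Distinct $Y$–components of nominal points are at least $1/4$ apart. We claim that
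$$\|X-\tilde X\|^2\ge cT. \tag{4.10}$$

Choose $m\in\{i,i+1\}$ so that $c_m$ has weight $\gamma\ge1/2$ in $X$. Let $\tilde\gamma$ be the barycentric weight of $Q_m$ in the $Y$–component of $\tilde X$. Then $|\gamma-\tilde\gamma|\le2\|X-\tilde X\|/E$. If $\tilde\gamma=0$, the claim follows from $T<E^2$.

Otherwise, some $\tilde m\in\{\tilde\imath,\tilde\imath+1\}$ is congruent to $m$ modulo 3. The $Z_m$–component of $X-\tilde X$ is $\gamma z_m-\tilde\gamma z_{\tilde m}$, so $\|z_m-z_{\tilde m}\|\le3\|X-\tilde X\|$. By (4.4),
$$\|X-\tilde X\|^2\ge c|S_{\tilde m}-S_m|.$$
Since $T\le|S_{\tilde m}-S_m|+2\vartheta_i$, it suffices to show that $\|X-\tilde X\|^2\ge c\vartheta_i$. This is clear if the $Y$–components differ. If they agree, then $\tilde m\ge m+3$, so $S_{\tilde m}-S_m\ge\vartheta_i/2$. This proves (4.10).

For small $\vartheta_0$, (4.5) and (4.10) give $\|x-\tilde x\|\ge\frac12\|X-\tilde X\|$. By (4.7), the two function values differ by $O(T)=O(\|x-\tilde x\|^2)$. There are now two cases.

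- If the nominal $Y$–components differ, then $\|x-\tilde x\|\ge1/8$. So (4.1) follows from the boundedness of the gradients.
- If they agree, the two iterates have the same nominal gradient, and it is orthogonal to $X-\tilde X$. The actual gradients differ by $O(\vartheta_i)$. Their inner products with $x-\tilde x$ are $O(\vartheta_i+\vartheta_i\|x-\tilde x\|)$. Since $\vartheta_i=O(\|x-\tilde x\|^2)$ and $\vartheta_i\le1$, (4.1) follows again.

The points $x_1,\dots,x_P$ are at distance at least $1$ from all others. Their distances from $x_{0,0}$, and the differences between their function values and $f_{0,0}$, are bounded in terms of $P$. Comparing through $x_{0,0}$ extends (4.1) to them, with $M$ depending only on $\sigma$ and $P$. The theorem now follows from (4.2) and (4.7). □

Using Theorems 2 and 5, we obtain the two main results. The restriction $\Delta\le2LB^2$ below is natural, since $f(x_1)-\min f\le2LB^2$ whenever the gradient is globally Lipschitz.

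**Theorem 6.** *There exist $c,C_0>0$, depending only on $\sigma$, with the following property. Let $n\ge13$, $\eta_k=\eta\in(0,0.1]$ and $t_k=t\ge0$. Suppose that*
$$C_0\varepsilon^2/L\le\Delta\le2LB^2,\qquad\eta^{-1/2}+tB/\varepsilon\ge C_0.$$
*Then there exist a function on $\mathbb R^n$ satisfying Assumption 3.1 and a run of Algorithm 2.1 such that*
$$\|g_k\|\ge\varepsilon\qquad\text{for all }k\le c\,\frac{L^2B\Delta}{\varepsilon^3}\left(\frac1{\sqrt\eta}+\frac{tB}\varepsilon\right).$$

*Proof.* Take $P=P_0$ in Theorem 5. By Remark 1, we may assume that $\varepsilon=1$ and $L=A$. Let $E$ be the largest odd integer not exceeding $B/A$, and put
$$\vartheta_*=\frac{2K}{\eta^{-1/2}+tE},\qquad\vartheta_i=\max\{2^{-i}\vartheta_0,\vartheta_*\},\qquad I=\left\lfloor\frac{\Delta}{16A^3\vartheta_*}\right\rfloor.$$
For large $C_0$, we have $E\ge\max\{E_0,B/(2A)\}$, $\vartheta_*\le\vartheta_0$ and $I\ge1$. So (4.3) holds.

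Since $\Delta\le8A^3E^2$, we have $S\le3+\Delta/(16A^3)<E^2$. For large $C_0$ we also have $A(1+S)\le\Delta$. Theorem 5 therefore gives at least $IE\ge cL^2B\Delta(\eta^{-1/2}+tB)$ iterations with $\|g_k\|\ge1$. □

**Theorem 7.** *Let $\eta_k\in[0,0.1]$ be nonincreasing, let $t_k\ge0$ be nondecreasing, and let $n\ge13$. The following are equivalent, where $1/0=\infty$.*

*(i) For every function on $\mathbb R^n$ satisfying Assumption 3.1, every run of Algorithm 2.1 either stops at a stationary point or has $\liminf\|g_k\|=0$.*

*(ii) $\sum_k\min\{\sqrt{\eta_k},1/t_k\}=\infty$.*

*Moreover, (ii) implies (i) in every dimension.*

*Proof.* If (ii) holds, then $\sum\delta_k=\infty$ for every $\varepsilon>0$. So (i) follows from Theorem 2.

Suppose that (ii) fails, and fix an odd $E\ge E_0$. The numbers $\chi_k=2K/(\eta_k^{-1/2}+t_kE)$ are nonincreasing and summable, so $\chi_k=o(1/k)$. Choose $P\ge P_0$ with $\chi_P\le2/\sqrt P$ and $\sum_{k\ge P}\chi_k\le1$. Put
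$$\vartheta_0=2/\sqrt P,\qquad\vartheta_{i+1}=\max\{\vartheta_i/2,\chi_{P+iE}\}.$$
Then (4.3) holds, and $\sum\vartheta_i\le2(\vartheta_0+1)<E^2$. Theorem 5 with $I=\infty$ gives a run with $\|g_k\|\ge1$ for all $k$. □

## 5 Conclusions

We have found the worst–case order of the NPRP method jointly in the accuracy, the restart threshold and the Dai–Liao parameter, within the range of Theorem 6. For the parameters used in [8] and $n\ge13$, the order is exactly $\varepsilon^{-4}$ as $\varepsilon\to0$, against $\varepsilon^{-2}$ for steepest descent.

The convergence theorem of [8] extends to $\eta_k=0.1/k^2$ and $t_k=k$. It extends neither to $\eta_k=0.1/k^{2+p}$ nor to $t_k=k^{1+p}$, for any $p>0$ and thresholds at most $0.1$.

Our examples use functions with a Lipschitz gradient and suitably chosen strong Wolfe steps. They do not settle the behavior of a particular line search code, or the order for smoother functions. We have not tried to minimize the dimension 13.

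## References

[1] D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, **274**(10):3003–3032, 2018.

[2] C. Cartis, N.I.M. Gould and Ph.L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, **20**(6):2833–2852, 2010.

[3] R. Chan–Renous-Legoubin and C.W. Royer. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO Journal on Computational Optimization*, **10**:100044, 2022.

[4] W. Cheng. A two-term PRP-based descent method. *Numerical Functional Analysis and Optimization*, **28**(11-12):1217–1230, 2007.

[5] Y.H. Dai and L.Z. Liao. New conjugacy conditions and related nonlinear conjugate gradient methods. *Applied Mathematics and Optimization*, **43**(1):87–101, 2001.

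[6] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

[7] R. Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[8] X.L. Dong, H.W. Liu, Y.B. He, S. Babaie-Kafaki and R. Ghanbari. A new three–term conjugate gradient method with descent direction for unconstrained optimization. *Mathematical Modelling and Analysis*, **21**(3):399–411, 2016.

[9] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *Proceedings of the 37th International Conference on Machine Learning*, 2020.

[10] J.Ch. Gilbert and J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. *SIAM Journal on Optimization*, **2**(1):21–42, 1992.

[11] M. Kimiaei and S. Babaie-Kafaki. Safeguarded learning-assisted nonlinear conjugate gradient methods. arXiv:2611.25707, 2026.

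[12] M.J.D. Powell. Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*, Lecture Notes in Mathematics 1066, pp. 122–141. Springer, 1984.

[13] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, **1**(4):514–517, 1935.

[14] L. Zhang, W. Zhou and D.H. Li. A descent modified Polak-Ribière-Polyak conjugate gradient method and its global convergence. *IMA Journal of Numerical Analysis*, **26**(4):629–640, 2006.
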